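# Attention Paths at a Unique Saddle Point: A Short Proof for a Bayesian Transformer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiberi, Mignacco, Irie and Sompolinsky studied Bayesian learning in a deep multi-head attention network with fixed query and key weights, when the width $N$ and the number of examples grow proportionally. They found that the mean predictor is a kernel regressor, that its kernel is set by the minimizer $U$ of an action $S$, and that $U$ is the mean overlap of the weights along attention paths. We give a short, elementary proof. The Gaussian density of the partial weight products already contains the action. Their Gram matrices therefore have posterior density proportional to $e^{-NS/2}$, relative to a measure that does not depend on $N$. A comparison with the prior at one fixed width then gives concentration. The proof covers any fixed depth, number of heads and positive temperature. It makes explicit two conditions of the original saddle-point argument. The data must be of order one. The minimizer must be unique, either in a limit where the action and the predictor converge, or with uniform nondegeneracy. An example shows that the statement can fail without uniqueness.

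## 1 Introduction

A signal crossing $L$ attention layers with $H$ heads each can take $H^L$ routes, called *attention paths*. Tiberi et al. [1] described how Bayesian learning combines these routes in a model that is linear in each layer's value weights. Their main theorem has two parts. The first expresses the mean predictor through an $H^L\times H^L$ order parameter that minimizes an action. The second identifies this order parameter with overlaps of the learned weights.

Their derivation uses back-propagating kernel renormalization [2, 3]. The loss is Fourier transformed and the layers are integrated out one by one. Each layer requires a determinant identity, a Fourier representation of a delta function, and a formal saddle point. The second part of the theorem requires a second calculation with a new source term.

More direct descriptions exist for other linear architectures. Deep linear networks are mixtures of Gaussian processes [4], with mixing laws built from Wishart matrices [5]. For linear recurrent networks, the Gram matrix of the back-propagated readouts has an explicit density [6]. We build on these ideas, which are compared with our argument in Appendix I. A proof of the theorem of [1] must also pass to a limit in which the training set, and hence the action, changes with $N$.

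Our contributions are the following:

- We obtain the action of [1] by multiplying Gaussian densities. The resulting identity is exact for all data and all $N\ge H^L$.
- We deduce both parts of the theorem from one tail bound. The bound needs only data of order one. The theorem follows at once if the action and the predictor have limits and the limiting action has a unique minimizer.
- In two supplements, we treat uniformly nondegenerate minima, with rates and for every normalized test input, and we show that uniqueness cannot simply be dropped.

## 2 Model

We use the network of [1]. An input $x\in\mathbb R^{N_0\times T}$ has tokens $x_1,\dots,x_T$ as its columns. The output is defined by

$$
x^{(1)}=\frac{V^{(0)}x}{\sqrt{N_0}},\qquad
x^{(\ell+1)}=\frac1{\sqrt{NH}}\sum_{h=1}^H V^{(\ell)h}x^{(\ell)}\Omega^{(\ell)h}(x),\qquad
f(x)=\frac{a\,x^{(L+1)}q}{\sqrt N},
$$

with $\ell=1,\dots,L$. The learned weights $\Theta$ are $V^{(0)}\in\mathbb R^{N\times N_0}$, $V^{(\ell)h}\in\mathbb R^{N\times N}$ and $a\in\mathbb R^{1\times N}$. The softmax attention matrices $\Omega^{(\ell)h}(x)\in\mathbb R^{T\times T}$ depend only on the bare input and the fixed query and key weights. Their columns are probability vectors. The probability vector $q$ selects one token or averages over all of them.

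**Attention paths.** There are $n=H^L$ paths $\pi=(h_1,\dots,h_L)$, which we order lexicographically. Expanding the recursion gives

$$
f(x)=\frac1{\sqrt{nNN_0}}\sum_\pi V^{(\mathrm{eff})\pi}V^{(0)}\xi^\pi(x), \tag{1}
$$

where

$$
V^{(\mathrm{eff})\pi}=N^{-L/2}\,a\,V^{(L)h_L}\cdots V^{(1)h_1},\qquad
\xi^\pi(x)=x\,\Omega^{(1)h_1}\cdots\Omega^{(L)h_L}q .
$$

## 3 Theory

Given training inputs $x^1,\dots,x^P$ and labels $Y=(y^\mu)\in\mathbb R^P$, the posterior at temperature $\mathcal T>0$ is

$$
p(\Theta)\propto\exp\Big\{-\frac1{2\mathcal T}\sum_{\mu=1}^P\big(f(x^\mu)-y^\mu\big)^2-\frac{\|\Theta\|^2}{2\sigma^2}\Big\}. \tag{2}
$$

We write $\mathbb E$ for its expectation, $f^*=f(x^*)$ for the output on a test input, and $\alpha=P/N$. Norms are Euclidean or Frobenius unless stated otherwise, and $\preceq$ is the positive semidefinite order.

### 3.1 Statement of the results

**Definitions.** Let $\phi(x)=\sigma(nN_0)^{-1/2}(\xi^\pi(x))_\pi\in\mathbb R^{nN_0}$. A positive definite $n\times n$ matrix $U$ defines the kernel

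$$
\mathcal K_U(x,x')=\phi(x)^\top(U\otimes I_{N_0})\,\phi(x')
=\frac{\sigma^2}{H^L}\sum_{\pi,\pi'}U^{\pi\pi'}\,\frac{\xi^\pi(x)^\top\xi^{\pi'}(x')}{N_0}. \tag{3}
$$

Put $K^{\mu\nu}=\mathcal K_U(x^\mu,x^\nu)$, $k^\mu=\mathcal K_U(x^*,x^\mu)$ and $A=A(U)=K+\mathcal TI$. The regression mean, the regression variance and the *energy* are

$$
m(U)=k^\top A^{-1}Y,\qquad
v(U)=\mathcal K_U(x^*,x^*)-k^\top A^{-1}k,\qquad
\mathcal E(U)=\frac{\ln\det A+Y^\top A^{-1}Y}{P}.
$$

Let $\mathcal P$ be the set of tuples $\mathbf U=(U_1,\dots,U_{L+1})$ of positive definite matrices of sizes $d_\ell=H^{L+1-\ell}$. Its dimension is $D=\sum_\ell d_\ell(d_\ell+1)/2$. Put $\hat U_\ell=I_H\otimes U_{\ell+1}$ for $\ell\le L$, and $\hat U_{L+1}=1$. The *action* of [1, Appendix B.1] is

$$
S(\mathbf U)=J(\mathbf U)+\alpha\,\mathcal E(U_1),\qquad
J(\mathbf U)=\sum_{\ell=1}^{L+1}\Big[\sigma^{-2}\operatorname{Tr}\big(U_\ell\hat U_\ell^{-1}\big)-\ln\det\big(U_\ell\hat U_\ell^{-1}\big)\Big]. \tag{4}
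$$

The *entropy* is $\mathcal L(U_1)=-\min_{U_2,\dots,U_{L+1}}J(\mathbf U)$, and the *reduced action* is $\bar S=-\mathcal L+\alpha\mathcal E$. From now on $U$ denotes any minimizer of $\bar S$, called the *order parameter*. Minimizers exist by Appendix B.

**Assumptions.** The parameters $H,L,\sigma,\mathcal T$ are fixed while $N\to\infty$. The data are deterministic, may change with $N$, and are of order one: for some constant $B$,

$$
\alpha\le B,\qquad \frac{\|Y\|^2}{P}\le B,\qquad \frac1P\sum_\mu\|\phi(x^\mu)\|^2\le B,\qquad \|\phi(x^*)\|^2\le B. \tag{N}
$$

Each $\xi^\pi$ is a convex combination of tokens, so the last two bounds hold whenever $\|x_t\|^2=O(N_0)$. No condition on $P/N_0$ or on the rank of the data is needed. Constants $c,C>0$ depend only on $H,L,\sigma,\mathcal T,B$.

Evaluating at "the" minimizer, as in [1], presupposes a well-posed saddle point. We allow either of two readings of this requirement.

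- **(S1)** *The thermodynamic limit exists and selects one point.* The functions $\bar S$ and $m$ converge locally uniformly, and the limit of $\bar S$ has exactly one minimizer. This minimum may be degenerate.
- **(S2)** *The minimum is unique and uniformly nondegenerate.* For a fixed $\kappa>0$ and each $N$, there is $\mathbf U\in\mathcal P$ with $S(\mathbf U')-S(\mathbf U)\ge\kappa\min(\|\mathbf U'-\mathbf U\|^2,1)$ for all $\mathbf U'\in\mathcal P$. No limits need exist.

**Result 1.** Under (N) and either (S1) or (S2),

$$
\mathbb E[f^*]=k^\top(K+\mathcal TI)^{-1}Y+o(1),
$$

where the kernel is evaluated at $U$. The entropy has the unique maximizer $\sigma^{2(L+1)}I$, and $U$ tends to this matrix if $\alpha\to0$.

**Result 2.** Under the same assumptions,

$$
\frac1N\,\mathbb E\big[V^{(\mathrm{eff})\pi}V^{(\mathrm{eff})\pi'\top}\big]=U^{\pi\pi'}+o(1).
$$

These two results form the theorem of [1]. The proof also gives a finite-width version with no hypothesis on the minimizers. Define the set of near-minimizers, and the variation of a function $g$ on it, by

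$$
\delta_N=4(D+2)\frac{\ln N}{N},\qquad
\mathcal M=\{U':\bar S(U')\le\bar S(U)+\delta_N\},\qquad
\omega(g)=\sup_{U'\in\mathcal M}\|g(U')-g(U)\|.
$$

**Result 3.** Under (N) alone and for $N\ge2n$, the error in Result 1 is at most $\omega(m)+C/N$. The error in Result 2 is at most $\omega(\mathrm{id})+C/N$, where $\mathrm{id}(U')=U'$.

**Derivation.** Appendices A–C prove Result 3, and Results 1 and 2 under (S1). Appendix D treats (S2), where the two errors are $O(\ln^2N/\sqrt N)$ and $O(\ln^2N/N)$.

The idea is to multiply the weights from the readout downwards. Given the layers above it, each partial product has independent Gaussian columns, and its density supplies one term of $J$. Given all these products, the network is a Gaussian process, and its likelihood supplies $\mathcal E$. Thus $N/2$ is an inverse temperature for $S$, and the posterior concentrates where $S$ is nearly minimal.

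### 3.2 Interpretation and conventions

In this proof the order parameter enters as the Gram matrix of the effective weights. Results 1 and 2 are then the averages of two functions of the same random matrix, which is why one estimate proves both.

Two formulas differ from those printed in [1]. First, the kernel (3) carries a factor $\sigma^2$, which disappears at the value $\sigma=1$ used there. Second, for $H=1$, the arithmetic–geometric mean inequality applied to (4) gives

$$
\mathcal L(u)=-(L+1)\,\sigma^{-2}u^{1/(L+1)}+\ln u. \tag{5}
$$

The main text of [1] prints $-\sigma^{-2(L+1)}u+\ln u$ for this case. That expression has the same maximizer but disagrees with the general definition in the appendix of [1], which is the one we use.

## 4 An example with two minima

We show that (N) alone implies neither of the asymptotic formulas in Results 1 and 2, even when $\bar S$ and $m$ converge. This section is not used in the proofs.

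Take $H=L=T=1$, $\sigma=\mathcal T=1$, $N_0=P=N$ and $\gamma=10^{-3}$. Let $x^\mu=\sqrt{\gamma N}\,e_\mu$, where $e_\mu$ is the standard basis. Let $y^\mu=\sqrt s$ and $x^*=x^1$. By (5),

$$
\bar S_s(u)=2\sqrt u-\ln u+\ln(1+\gamma u)+\frac{s}{1+\gamma u},\qquad
m(u)=\frac{\sqrt s\,\gamma u}{1+\gamma u}.
$$

**A tie exists.** Critical points satisfy $\eta(u)=\gamma s$, where

$$
\eta(u)=(1+\gamma u)^2\big(u^{-1/2}-u^{-1}\big)+\gamma(1+\gamma u).
$$

Suppose the minimizer $u(s)$ were unique for every $s\ge0$. It would then be continuous in $s$. The equation $\eta(u(s))=\gamma s$ forces $u(0)<1$ and $u(s)\to\infty$ as $s\to\infty$. So $u(s)$ would cover $[1,9]$, and the same equation would make $\eta$ injective there. This is impossible, because $\eta(1)<\eta(9)<\eta(4)$. Hence some $s_0$ has two minimizers $u_-<u_+$. We have $s_0>0$, since $\bar S_0$ is strictly convex in $\ln u$.

**The formulas fail near the tie.** Consider the two sequences $s_\pm=s_0\pm N^{-2}$. Since $1/(1+\gamma u)$ is decreasing, every minimizer for $s_+$ is at least $u_+$, and every minimizer for $s_-$ is at most $u_-$. The predicted values of $U$ and $m(U)$ for the two sequences therefore stay a fixed distance apart.

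By Lemma 1 below, however, the two posterior densities of the Gram matrices have ratio $1+O(1/N)$, uniformly. The true mean overlaps, and the true mean predictors, thus agree up to such a factor. Each formula fails for at least one of the sequences, whichever minimizers are chosen.

## 5 Conclusion and Discussion

**Conclusion.** For data of order one and a well-posed saddle point, the attention-path equations follow from a product of Gaussian densities and one tail bound. The intermediate matrices $U_2,\dots,U_{L+1}$, which arise in [1] as Fourier variables, are Gram matrices of the weights along partial paths.

**Limitations and Outlook.** As in [1], attention is computed from the bare input and is not learned. Our constants are not uniform as $\mathcal T\to0$ or $H^L\to\infty$, so they do not explain the agreement with simulations that [1] reports at $N=10$. Condition (S2) holds for all normalized data when $\alpha$ is small (Appendix D). We do not characterize the datasets with a unique minimizer at larger $\alpha$.

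# Appendices

## Part I. Relation to earlier arguments

The only earlier derivation of Results 1 and 2 that we know is the one in [1]. The closest arguments concern other architectures.

Zavatone-Veth and Pehlevan [4] condition on all layers but the first to obtain a mixture of Gaussian process predictors. The last step of Lemma 1 is their observation. Hanin and Zlokapa [7] treat proportional limits of scalar-output deep linear networks through Meijer $G$-functions. Markov chains of Gram matrices, running forwards and indexed by examples, appear in [8].

Bassetti et al. [5] represent the characteristic function of the outputs through independent Wishart matrices, composed by means of Cholesky factors. Their large-width theorems keep the training set fixed and use large deviation principles and Varadhan's lemma.

Diaz-Ortiz et al. [6] take the Gram matrix of back-propagated readouts as the order parameter of a linear recurrent network, and relate it to the variables of [2]. They obtain the action from a path integral and evaluate it at a saddle point. They also derive an exact density of the same form as ours. Lemma 1 is the multi-head counterpart of the exact formulas in [5, 6], and we do not claim its underlying idea.

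Our argument saves work at two points. Keeping the joint density of all partial products gives (4) directly, without characteristic functions, conjugate variables or the computation of a rate function. The limit then uses the prior at width $n$ as a dominating measure, and the monotonicity of $U\mapsto K$ to control the growing dataset. This avoids large deviation theory and special functions, and under (S1) it needs no expansion around the minimum.

The remaining tools are classical. The Gram–Schmidt step is Bartlett's [9]. Bounding a normalizing constant by a small neighborhood of the minimum is standard in Laplace's method (see, e.g., [10]), as is the cancellation of odd terms in Appendix D (see, e.g., [11]).

## Part II. Theory

### A. Law of the Gram matrices

Define the partial products $W_\ell\in\mathbb R^{d_\ell\times N}$ and their Gram matrices by

$$
W_{L+1}=a,\qquad
W_\ell=\frac1{\sqrt N}\begin{pmatrix}W_{\ell+1}V^{(\ell)1}\\ \vdots\\ W_{\ell+1}V^{(\ell)H}\end{pmatrix},\qquad
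Q_\ell=\frac1NW_\ell W_\ell^\top .
$$

Write $\mathbf W$ and $\mathbf Q$ for the corresponding tuples. The rows of $W_1$ are the effective weights, so

$$
Q_1^{\pi\pi'}=\frac1N\,V^{(\mathrm{eff})\pi}V^{(\mathrm{eff})\pi'\top}. \tag{6}
$$

**Lemma 1.** *There is a smooth positive function $\rho$ on $\mathcal P$, depending only on $H$ and $L$, such that for all data and all $N\ge n$:*

1. *the prior density of $\mathbf Q$ is proportional to $e^{-NJ/2}\rho$;*
2. *the posterior density of $\mathbf Q$ is proportional to $e^{-NS/2}\rho$;*
3. *under the posterior, $f^*$ given $\mathbf Q$ is Gaussian with mean $m(Q_1)$ and variance $v(Q_1)$.*

*Proof.* Under the prior, all weights are independent $\mathcal N(0,\sigma^2)$ variables. Given the layers above $\ell$, the columns of $W_\ell$ are therefore independent $\mathcal N(0,\sigma^2\hat Q_\ell)$ vectors. Since $N\ge d_\ell$, downward induction shows that every $Q_\ell$ is almost surely positive definite. Multiplying the conditional densities, we find that $\mathbf W$ has density proportional to

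$$
\prod_{\ell}(\det\hat Q_\ell)^{-N/2}\exp\Big\{-\frac N{2\sigma^2}\operatorname{Tr}\big(Q_\ell\hat Q_\ell^{-1}\big)\Big\}
=e^{-NJ(\mathbf Q)/2}\prod_\ell(\det Q_\ell)^{-N/2}.
$$

For part 1, it remains to check that the image of $(\det Q_\ell)^{-N/2}dW_\ell$ under $W_\ell\mapsto Q_\ell$ depends on $N$ only through a constant factor. Apply Gram–Schmidt to the rows of $W_\ell/\sqrt N$. This gives $Q_\ell=RR^\top$, with $R$ lower triangular and $R_{ii}>0$. Given the earlier rows, row $i$ has coordinates $R_{i1},\dots,R_{i,i-1}$ in their span, and a component of length $R_{ii}$ in the remaining $N-i+1$ dimensions. By polar coordinates, the image of $dW_\ell$ is proportional to $\prod_iR_{ii}^{N-i}\,dR$. Dividing by $(\det Q_\ell)^{N/2}=\prod_iR_{ii}^N$ leaves $\prod_iR_{ii}^{-i}\,dR$, which is free of $N$. Since $R\mapsto RR^\top$ is a diffeomorphism onto the positive definite matrices, part 1 follows.

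Given $\mathbf W$, the output (1) is linear in the independent Gaussian matrix $V^{(0)}$. By (6), it is a centered Gaussian process with covariance $\mathcal K_{Q_1}$. The posterior (2) is the prior conditioned on $f(x^\mu)+\varepsilon^\mu=y^\mu$, with independent noises $\varepsilon^\mu\sim\mathcal N(0,\mathcal T)$. Given $\mathbf W$, the likelihood of $Y$ is thus the $\mathcal N(0,A(Q_1))$ density, which equals $(2\pi)^{-P/2}e^{-N\alpha\mathcal E(Q_1)/2}$. Bayes' rule gives part 2, and Gaussian conditioning gives part 3. ∎

### B. Derivation of the predictor statistics

#### B.1 Minimizers of the action

Put $M_\ell=\hat U_\ell^{-1/2}U_\ell\hat U_\ell^{-1/2}$. The map $\mathbf U\mapsto\mathbf M$ is a diffeomorphism of $\mathcal P$, inverted from $\ell=L+1$ downwards. The function $J$ is the sum of $\lambda/\sigma^2-\ln\lambda$ over all eigenvalues $\lambda$ of all the $M_\ell$. This expression diverges at $0$ and $\infty$ and is minimal only at $\sigma^2$. So $J$ has compact sublevel sets in $\mathcal P$, which makes $\mathcal L$ well defined and continuous. Its unique minimizer has $M_\ell=\sigma^2I$ for all $\ell$, and hence $U_1=\sigma^{2(L+1)}I$.

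By $A\succeq\mathcal TI$, the concavity of the logarithm, and (N),

$$
\mathcal E\ge\ln\mathcal T,\qquad \mathcal E(tI)\le\ln(tB+\mathcal T)+B/\mathcal T\quad(t>0).
$$

Taking $t=\sigma^{2(L+1)}$ gives

$$
S\ge J-C\alpha,\qquad \inf S\le\min J+C\alpha. \tag{7}
$$

Hence $S$ attains its minimum, and $\Delta:=S-\min S$ satisfies $\Delta\ge J-C$. The sets $\{\Delta\le\delta_N\}$ therefore lie in one compact subset of $\mathcal P$, independent of $N$ and of the data. By (7), every minimizer also satisfies $J\le\min J+C\alpha$. So $U\to\sigma^{2(L+1)}I$ if $\alpha\to0$, which proves the last sentence of Result 1.

#### B.2 The tail bound

**Lemma 2.** *Under (N) and for $N\ge2n$,*

$$
\mathbb E\big[(1+\operatorname{Tr}Q_1)\,\mathbf 1\{\Delta(\mathbf Q)>\delta_N\}\big]\le CN^{-2}.
$$

*Proof.* By Lemma 1, the left side equals

$$
\int_{\Delta>\delta_N}(1+\operatorname{Tr}U_1)\,e^{-N\Delta/2}\rho\;\Big/\int_{\mathcal P} e^{-N\Delta/2}\rho .
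$$

*Denominator.* Let $\mathbf U$ minimize $S$. Consider the tuples $\mathbf U'$ with $U_\ell\preceq U'_\ell\preceq U_\ell+I/N$ for all $\ell$. They fill a volume $cN^{-D}$ inside a fixed compact convex subset of $\mathcal P$, on which $J$ is Lipschitz and $\rho\ge c$. They also satisfy $U_1\preceq U_1'\preceq(1+C/N)U_1$. Since $U_1\mapsto K$ is linear and order preserving,

$$
A(U_1)\preceq A(U_1')\preceq(1+C/N)\,A(U_1).
$$

From $U_1$ to $U_1'$, the term $Y^\top A^{-1}Y$ does not increase, and $P^{-1}\ln\det A$ increases by at most $C/N$. So $\Delta(\mathbf U')\le C/N$, and the denominator is at least $cN^{-D}$.

*Numerator.* Where $\Delta>\delta_N$, we have

$$
N\Delta=(N-n)\Delta+n\Delta\ge\tfrac12N\delta_N+nJ-C .
$$

Since $e^{-N\delta_N/4}=N^{-D-2}$, the numerator is at most

$$
CN^{-D-2}\int_{\mathcal P}(1+\operatorname{Tr}U_1)\,e^{-nJ/2}\rho .
$$

By Lemma 1 *at width $n$*, this integral is a constant times the prior mean of $1+\operatorname{Tr}Q_1$ in a network of that width. It is independent of $N$, and it is finite because $Q_1$ is a polynomial in Gaussian variables. Dividing the two bounds proves the lemma. ∎

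Let $g$ be any measurable function with $|g(U')|\le CN(1+\operatorname{Tr}U')$ for all $U'$. On the event $\Delta(\mathbf Q)\le\delta_N$ we have $Q_1\in\mathcal M$, because $\bar S(Q_1)\le S(\mathbf Q)$. Lemma 2 controls the complementary event, since $\operatorname{Tr}U\le C$. Therefore

$$
\big|\mathbb E[g(Q_1)]-g(U)\big|\le\omega(g)+C/N. \tag{8}
$$

#### B.3 Mean predictor

For every $U'$, the inequality $v(U')\ge0$ gives $k^\top A^{-1}k\le\mathcal K_{U'}(x^*,x^*)\le B\operatorname{Tr}U'$. By Cauchy–Schwarz,

$$
m(U')^2\le(k^\top A^{-1}k)(Y^\top A^{-1}Y)\le CN\operatorname{Tr}U'. \tag{9}
$$

So (8) applies to $g=m$. Since $\mathbb E[f^*]=\mathbb E[m(Q_1)]$ by Lemma 1, this proves the first half of Result 3.

Now assume (S1). The sets $\mathcal M$ lie in a fixed compact set. Since $\delta_N\to0$ and $\bar S$ converges uniformly on that set, every limit point of near-minimizers minimizes the limiting action. Thus $\mathcal M$ shrinks to the unique limiting minimizer, and $\omega(\mathrm{id})\to0$. The continuous functions $m$ converge uniformly near that point, so $\omega(m)\to0$ as well. This proves Result 1 under (S1). ∎

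**Remark.** The variance formula in the appendix of [1] also follows. By Lemma 1, $\operatorname{Var}f^*=\mathbb E[v(Q_1)]+\operatorname{Var}m(Q_1)$. Applying (8) to $v$ and, using (9), to $(m-m(U))^2$ gives

$$
|\operatorname{Var}f^*-v(U)|\le\omega(v)+\omega(m)^2+C/N.
$$

This tends to zero under (S1) if $v$ too converges locally uniformly.

### C. Derivation of the order parameter interpretation

Apply (8) to $g(U')=U'^{\pi\pi'}$ and use (6). This gives the second half of Result 3. Under (S1) we have shown that $\omega(\mathrm{id})\to0$, so Result 2 follows. ∎

### D. Nondegenerate minima

We now assume (S2) in place of (S1). Constants may also depend on $\kappa$, and $N$ is large. Let $\mathbf U$ be the minimizer of $S$, so that $U=U_1$. For an arbitrary normalized test input, $m$ can be of order $\sqrt N$. We handle this by showing that the linear fluctuations of $\mathbf Q$ nearly cancel.

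**Derivative bounds.** Let $\Phi$ be the matrix with rows $\phi(x^\mu)^\top$. With $A=A(U)$, put

$$
F=A^{-1/2}\Phi,\qquad \tilde Y=A^{-1/2}Y,\qquad G(Z)=I+F(Z\otimes I)F^\top .
$$

Then $A(U+Z)=A^{1/2}G(Z)A^{1/2}$, and so

$$
\mathcal E(U+Z)=\frac{\ln\det A+\ln\det G+\tilde Y^\top G^{-1}\tilde Y}{P},\qquad
m(U+Z)=\phi(x^*)^\top\big((U+Z)\otimes I\big)F^\top G^{-1}\tilde Y .
$$

We have $\|\tilde Y\|^2\le CP$. We also have $\|F\|_{\mathrm{op}}\le C$, because $A\succeq c\,\Phi\Phi^\top$. Thus $G$ is affine in $Z$, its derivative is bounded in operator norm, and $G\succeq I/2$ on a ball of fixed radius. Differentiate the two formulas, using $|\operatorname{Tr}M|\le P\|M\|_{\mathrm{op}}$ for $P\times P$ matrices. On a fixed ball around $\mathbf U$, the first three derivatives of $\mathcal E$, and hence of $S$, are bounded by $C$. The first two derivatives of $m$ are bounded by $C\sqrt N$.

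**Reflection.** Put $\mathbf Z=\mathbf Q-\mathbf U$ and $r=\sqrt{\delta_N/\kappa}$, and let $p$ be the posterior density of $\mathbf Z$. The gradient of $S$ vanishes at $\mathbf U$, and its quadratic Taylor term is even. By Lemma 1, for $\|\mathbf Z\|\le r$,

$$
\Big|\ln\frac{p(\mathbf Z)}{p(-\mathbf Z)}\Big|\le C(Nr^3+r)\le CNr^3\longrightarrow0 .
$$

Consequently,

$$
\big\|\mathbb E\big[\mathbf Z\,\mathbf 1\{\|\mathbf Z\|\le r\}\big]\big\|
=\frac12\Big\|\int_{\|\mathbf Z\|\le r}\mathbf Z\,\big(p(\mathbf Z)-p(-\mathbf Z)\big)\,d\mathbf Z\Big\|\le CNr^4 .
$$

Let $g$ satisfy the growth bound of (8), with first and second derivatives bounded by $\Lambda$ on this ball. Outside the ball, (S2) gives $\Delta>\delta_N$, so Lemma 2 applies. Inside it, we use Taylor's formula. Together these give

$$
\big|\mathbb E[g(Q_1)]-g(U)\big|\le C\Lambda(Nr^4+r^2)+\frac CN\le C(\Lambda+1)\frac{\ln^2N}{N}.
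$$

Taking $g=m$ and $\Lambda=C\sqrt N$ proves Result 1 with error $O(\ln^2N/\sqrt N)$. Taking a matrix entry and $\Lambda=1$ proves Result 2 with error $O(\ln^2N/N)$. ∎

**Remark.** Under (N), condition (S2) holds whenever $\alpha$ is below a constant $c$. Indeed, the coordinates $\mathbf M$ of Appendix B.1 show that $J$ has a positive definite Hessian at its minimizer. The derivative bounds on $\mathcal E$ hold around that point too. For small $\alpha$, the action is therefore uniformly strongly convex on a fixed ball around it. Outside that ball, (7) shows that $S$ exceeds its minimum by a fixed amount.
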